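# Flexible Commitments Contracts with Delayed Demand Information: The Worst-Case Error of the Affinely Adjustable Robust Counterpart

Claude

*Autonomous unpublished manuscript*

The affinely adjustable robust counterpart (AARC) has been proposed as a tool for valuing timely demand information in the retailer-supplier flexible commitment (RSFC) problem. We determine how far it can be from the min-max optimum when information arrives late. Demand lies in a box, all cost terms are nonnegative, convex, and piecewise linear, and each demand is reported at most $k$ periods late and then remembered. We prove that the worst ratio of the AARC value to the optimal value under the same information is at least $k/2+1$ and at most $\min\{k+4,\ k/2+4\sqrt{k}+8\}$. The ratio is therefore asymptotic to $k/2$. The upper bound holds for every horizon and allows bounds on cumulative orders. With the linear holding and shortage rates of the original model, the worst ratio is still of order $k$.

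*Key words:* robust optimization; linear decision rules; flexible commitment contracts; information delay; min-max criterion

## 1. Introduction

Ben-Tal, Golany, Nemirovski, and Vial (2005) studied a retailer who announces commitments to a supplier and then places orders against uncertain demand. They approximated the min-max problem by its AARC, in which orders follow linear decision rules (LDRs) and each cost term is replaced by an affine upper bound. The approximation was exact in all but 4 of their 300 random data sets.

In §4.7 of that paper, the authors used the AARC to measure the effects of *information gaps*. When they withheld the last two demands from the retailer, the AARC value in one example rose from 22,722 to 26,044. They suggested that such comparisons tell management how much to pay for missing information. No exact optimum was reported for the delayed problem. How much of such an increase is caused by the delay, and how much by the approximation?

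There are reasons to expect that the approximation plays no part. Without delay and without cumulative order bounds, the AARC is now known to be exact. In stochastic inventory theory, moreover, a delay is removed by a change of state variable.

We show that this expectation fails, and we find the size of the error. For box uncertainty and nonnegative convex piecewise linear costs, delays of at most $k$ periods make the worst ratio of the AARC value to the optimum equal to
$$k/2+O(\sqrt{k}).$$
In the bad instances, the retailer who follows an optimal AARC rule actually incurs the larger cost on some demand trajectory.

The explanation is that a min-max retailer with late information has a reason to extrapolate. The same unreported demands affect the costs of several periods, so a long run of extreme demands does repeated damage. A retailer who orders as though the latest reported deviation will persist pays only when a run begins. The AARC bounds each cost term separately and misses this saving. Our main task is to prove that no policy can save asymptotically more than this simple one does.

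In §2 we review the literature, formulate the model, and state the results. In §3 we prove the upper bound, and in §4 we construct the matching instances. Extensions and a summary follow in §§5 and 6. The appendix constructs the random demand trajectories needed in §3.

## 2. The RSFC Problem with Delayed Information

### 2.1. Literature Review

Ben-Tal et al. (2004) introduced the AARC and allowed each decision its own information basis. Bertsimas et al. (2010) proved that it is exact for a one-dimensional system with box uncertainty, bounded controls, linear control costs, and convex state costs. They also showed that cumulative control bounds can destroy exactness. Iancu et al. (2013) extended exactness to convex ordering costs, and hence to commitments. These are the results closest to ours. Both assume that each demand is observed before the next order is placed.

General approximation bounds for affine and piecewise affine policies are known for covering problems (Bertsimas and Goyal 2012, Thomä et al. 2023). They grow with the dimension of the problem, whereas our bound depends only on the delay. Lu and Sturt (2022) treat inventory problems with lead times and establish the sparsity of optimal LDRs. Bienstock and Özbay (2008), Gorissen and den Hertog (2013), and Ardestani-Jaafari and Delage (2016) study the conservatism that results from bounding cost terms separately.

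For expected costs and independent demands, Karlin and Scarf (1958) eliminated lead times by means of the inventory position, and Bensoussan et al. (2006) treated information delays similarly. These reductions rely on the additivity of expectation, which a maximum lacks. Chen et al. (2000) showed that forecasting amplifies order variability when there are lead times. In our examples, such amplification is necessary for min-max optimality.

### 2.2. Model Formulation

There are $T$ periods. The demand $d_t$ lies in $[d_t^-,d_t^+]$, an interval of length $\delta_t\ge0$. We write $d^-$ and $d^+$ for the lowest and highest trajectories. The retailer chooses commitments $w$ at time zero and orders $q_t$ in period $t$. With $x_1$ given and $Q_t=q_1+\dots+q_t$, the constraints are
$$x_{t+1}=x_t+q_t-d_t,\qquad L_t\le q_t\le U_t,\qquad \widehat L_t\le Q_t\le\widehat U_t. \tag{1}$$
We assume that they are feasible and that $L_t,U_t$ are finite. The cumulative bounds may be absent. The total cost is
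$$\beta(w)+\sum_{t=1}^T\big[F_t(q_t)+G_t(x_{t+1})\big]. \tag{2}$$
Here $\beta(w)$ penalizes changes between successive commitments, $F_t$ is an ordering cost that may depend on $w$, and $G_t$ is an inventory cost.

**Assumption 1.** For every admissible $w$, $\beta(w)\ge0$. The functions $F_t$ on $[L_t,U_t]$ and $G_t$ on $\mathbb R$ are finite, nonnegative, convex, and piecewise linear.

The *original RSFC costs* are
$$F_t(q)=c_tq+\alpha_t^+[q-w_t]^++\alpha_t^-[w_t-q]^+,\qquad G_t(x)=h_t[x]^++p_t[-x]^+,$$
with the salvage value deducted from $h_T$. They satisfy Assumption 1 when these coefficients and the $L_t$ are nonnegative.

The order $q_t$ may depend only on the demands $d_\tau$ with $\tau\in I_t$.

**Assumption 2.** $I_1\subseteq\dots\subseteq I_T$ and $\{1,\dots,t-k-1\}\subseteq I_t\subseteq\{1,\dots,t-1\}$.

Thus reports may arrive out of order, but none is more than $k$ periods late and none is discarded. A *constant delay* $k$ means that $I_t=\{1,\dots,t-k-1\}$.

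Let OPT be the infimum of the worst-case cost over all commitments and feasible policies that respect the sets $I_t$. In the AARC, the orders must also be affine in the demands. Each term $F_t(q_t)$ and $G_t(x_{t+1})$ is then replaced by an affine function of $d$ that dominates it on the box. We write AARC also for the resulting optimal value. Our results hold whichever demands these cost bounds are allowed to use.

### 2.3. Main Results

Put
$$R_k=\min\{k+2,\ k/2+4\sqrt k+6\}.$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathrm{AARC}\le(R_k+2)\,\mathrm{OPT}.$$
*Without cumulative order bounds, $\mathrm{AARC}\le R_k\,\mathrm{OPT}$.*

Let $\Delta_t=\sum_{\tau\in I_t}\delta_\tau$. We say that a policy *overreacts* if $Q_t(d^+)-Q_t(d^-)>\Delta_t$ for some $t$. Its cumulative orders then swing by more than the demand it has observed.

**Theorem 2.** *For every $k\ge0$ there is an instance satisfying Assumption 1, with constant delay $k$, horizon $2k+1$, and no cumulative order bounds, in which:*

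(i) *$\mathrm{OPT}=2$, and an LDR attains this worst-case cost;*

(ii) *$\mathrm{AARC}=k+2$;*

(iii) *every policy that does not overreact, including every optimal AARC rule, costs at least $k+2$ on $d^+$ or on $d^-$.*

Let $\rho_k$ be the supremum of $\mathrm{AARC}/\mathrm{OPT}$ over instances that satisfy both assumptions and have $\mathrm{OPT}>0$. The theorems give
$$k/2+1\le\rho_k\le R_k+2,\qquad\text{so}\qquad \lim_{k\to\infty}\rho_k/k=1/2.$$

## 3. Bounding the AARC Value

We first bound the AARC value by a small linear program. We then use its dual solution to construct a demand distribution under which every policy pays a fixed share of that bound.

### 3.1. A Linear Program for Inventory Bands

Let $\ell(\tau)$ be the last period $t\le T$ with $\tau\notin I_t$. By Assumption 2,
$$\tau\le\ell(\tau)\le\tau+k,\qquad I_t=\{\tau:\ell(\tau)<t\}.$$
Define
$$e_t=\sum_{\tau:\,\ell(\tau)=t}d_\tau,\qquad r_t=\sum_{\tau:\,\tau\le t\le\ell(\tau)}d_\tau,\qquad y_t=x_1+Q_t-\sum_{\tau\in I_t}d_\tau .$$
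Here $e_t$ is the demand reported after order $t$ and before the next order, $r_t$ is the demand through period $t$ that is unknown to order $t$, and $y_t$ is the inventory shown in the retailer's records. With $y_0=x_1$ and $e_0=0$,
$$y_t=y_{t-1}-e_{t-1}+q_t,\qquad x_{t+1}=y_t-r_t. \tag{3}$$

For $\sigma\in\{+,-\}$, identified with $\pm1$, let $e_t^\sigma$ and $r_t^\sigma$ be the values of $e_t$ and $r_t$ on $d^\sigma$. The following problem selects a band $[y_t^+,y_t^-]$ for $y_t$, in the spirit of the target tubes of Bertsekas and Rhodes (1971). The commitments are fixed, and $y_0^\pm=x_1$.

**Band LP**
$$
\begin{aligned}
V=\min\ &\sum_{t=1}^T\Big[\max_\sigma F_t(q_t^\sigma)+g_t\Big]\\
\text{s.t. }\ &\text{(a)}\quad \sigma\,(y_t^\sigma-y_{t-1}^\sigma+e_{t-1}^\sigma-q_t^\sigma)\le0,\\
&\text{(b)}\quad \sigma\,(x_{t+1}^\sigma-y_t^\sigma+r_t^\sigma)\le0,\\
&\text{(c)}\quad y_t^+-y_t^-\le0,\\
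&\text{(d)}\quad G_t(x_{t+1}^\sigma)-g_t\le0,\\
&\text{(e)}\quad L_t\le q_t^\sigma\le U_t,\qquad\text{for all }t,\sigma.
\end{aligned}\tag{4}
$$
Any fixed feasible order sequence, run on $d^+$ and $d^-$, gives a feasible point. The objective is nonnegative, so the minimum is attained.

**Lemma 1.** *Take an optimal solution of (4), and put $m_t=\min_\sigma q_t^\sigma$. The base stock policy with minimum orders*
$$q_t=\max\{m_t,\ y_t^+-(y_{t-1}-e_{t-1})\} \tag{5}$$
*keeps $q_t$ between $q_t^-$ and $q_t^+$, and $x_{t+1}$ in $[x_{t+1}^+,x_{t+1}^-]$. Its cumulative orders $\bar Q^\sigma$ on $d^\sigma$ satisfy $0\le\bar Q_t^+-\bar Q_t^-\le\Delta_t$.*

**Proof.** Suppose that $y_{t-1}\in[y_{t-1}^+,y_{t-1}^-]$, and let $z_t=y_{t-1}-e_{t-1}$. By (4a),
$$y_t^+-q_t^+\le z_t\le y_t^--q_t^-.$$
Hence $m_t\le q_t\le q_t^+$. Using also (4c), we see that $y_t=\max\{z_t+m_t,y_t^+\}$ lies in $[y_t^+,y_t^-]$. Induction, (3), and (4b) give the asserted ranges.

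Under (5), $y_t$ is nondecreasing in $z_t$ and $q_t$ is nonincreasing in $z_t$. A second induction gives $y_t(d^+)\le y_t(d^-)$ and $q_t(d^+)\ge q_t(d^-)$. These imply the upper and lower bounds on $\bar Q_t^+-\bar Q_t^-$, respectively. □

### 3.2. From Bands to Linear Decision Rules

**Lemma 2.** *Let $Q^+,Q^-$ be cumulative order sequences with $0\le Q_t^+-Q_t^-\le\Delta_t$ for all $t$. There is an LDR that respects the sets $I_t$ and follows $Q^\sigma$ on $d^\sigma$, under which each of $q_t$, $Q_t$, and $x_{t+1}$ always lies between its values on $d^+$ and $d^-$.*

**Proof.** Starting from $a_0=0$, choose vectors $a_t$ supported on $I_t$ with
$$0\le a_{t\tau}\le\delta_\tau,\qquad \sum_\tau a_{t\tau}=Q_t^+-Q_t^-.$$
Because $I_{t-1}\subseteq I_t$, we can obtain $a_t$ from $a_{t-1}$ either by only raising entries or by only lowering them. Set
$$Q_t(d)=Q_t^-+\sum_{\tau:\,\delta_\tau>0}a_{t\tau}\frac{d_\tau-d_\tau^-}{\delta_\tau}.$$
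The demand coefficients of $Q_t$ are nonnegative, those of $x_{t+1}$ are nonpositive, and those of $q_t$ have a common sign. Each function therefore takes its extreme values at $d^+$ and $d^-$. □

**Proposition 1.** *Fix $w$. Suppose that a feasible policy satisfies $\sum_t[F_t(q_t)+G_t(x_{t+1})]\le K$ on the box. Then*
$$\mathrm{AARC}\le\beta(w)+V+2K.$$
*Without cumulative order bounds, the term $2K$ can be omitted.*

**Proof.** Without cumulative bounds, apply Lemma 2 to $\bar Q^\pm$. By Lemma 1 and convexity, the constants $\max_\sigma F_t(q_t^\sigma)$ and $g_t$ dominate the cost terms of the resulting LDR. Their sum is $V$.

In general, let $P^\sigma$ be the cumulative orders of the given policy on $d^\sigma$, and put
$$Q_t^\sigma=\operatorname{median}\{\bar Q_t^\sigma,P_t^+,P_t^-\}.$$
These values lie between $P_t^+$ and $P_t^-$, so they obey the cumulative bounds. The median is nondecreasing and 1-Lipschitz in each argument, so $0\le Q_t^+-Q_t^-\le\Delta_t$. Apply Lemma 2 to this pair.

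Consider the four runs $(\bar Q^\sigma,d^\sigma)$ and $(P^\sigma,d^\sigma)$. An increment of a median lies between the smallest and largest increments of its arguments. Thus each order of the LDR lies in the convex hull of the corresponding orders of the four runs, and in particular in $[L_t,U_t]$.

The same holds for inventories. The LDR has its smallest inventory on $d^+$, where $Q_t^+\ge\min\{\bar Q_t^+,P_t^+\}$. It has its largest on $d^-$, where $Q_t^-\le\max\{\bar Q_t^-,P_t^-\}$.

Each cost term of the LDR is therefore dominated by its largest value over the four runs. Since all terms are nonnegative, these constants sum to at most $V+2K$. □

### 3.3. A Demand Distribution That Is Costly for Every Policy

By LP duality, constraints (4a)–(4d) have nonnegative multipliers $\lambda_t^\sigma,\gamma_t^\sigma,\mu_t,\theta_t^\sigma$, respectively, for which the Lagrangian is at least $V$ whenever (4e) holds. The coefficients of the free variables $y_t^\sigma$ and $g_t$ must vanish. With $\lambda_{T+1}^\sigma=0$, this gives
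$$\lambda_t^\sigma+\mu_t=\lambda_{t+1}^\sigma+\gamma_t^\sigma,\qquad \theta_t^++\theta_t^-=1,\qquad \gamma_t^\sigma=0\ \text{ if }\ \theta_t^\sigma=0. \tag{6}$$
The last condition holds because, when $\theta_t^\sigma=0$, the free variable $x_{t+1}^\sigma$ also enters linearly.

Consequently, for all $q_t^\sigma\in[L_t,U_t]$ and all real $x_{t+1}^\sigma$,
$$V\le\sum_{t=1}^T\Big[\max_\sigma F_t(q_t^\sigma)+\sum_\sigma\theta_t^\sigma G_t(x_{t+1}^\sigma)\Big]-\Psi, \tag{7}$$
where
$$\Psi=\sum_\sigma\sigma\Big\{\lambda_1^\sigma x_1+\sum_{t=1}^T\big[\lambda_t^\sigma(q_t^\sigma-e_{t-1}^\sigma)-\gamma_t^\sigma(x_{t+1}^\sigma+r_t^\sigma)\big]\Big\}.$$

We will substitute into (7) weighted averages of the orders and inventories of an arbitrary policy. The next lemma, proved in the appendix, supplies bounded weights for which $\Psi$ vanishes.

**Lemma 3.** *For any nonnegative numbers satisfying (6), there are random signs $s_1,\dots,s_T$ and nonnegative random variables $A_t^\sigma$ $(t\le T+1)$ and $B_t^\sigma$ $(t\le T)$ with the following properties.*

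(a) *$\mathbb E A_t^\sigma=1$ and $A_t^\sigma\le R_k$. For $t\ge2$, $A_t^\sigma>0$ implies $s_{t-1}=\sigma$.*

(b) *If $\theta_t^\sigma=0$, then $B_t^\sigma=0$. Otherwise $\mathbb EB_t^\sigma=1$ and $\theta_t^\sigma B_t^\sigma\le R_k$. Moreover, $B_t^\sigma>0$ implies $s_u=\sigma$ for $t\le u\le\min\{t+k,T\}$.*

(c) *For every $t\le T$,*
$$\mathbb E\Big[\sum_\sigma\sigma\big(\lambda_t^\sigma A_t^\sigma-\lambda_{t+1}^\sigma A_{t+1}^\sigma-\gamma_t^\sigma B_t^\sigma\big)\ \Big|\ s_1,\dots,s_{t-1}\Big]=0.$$

**Proposition 2.** *In the setting of Proposition 1, $V\le R_kK$.*

**Proof.** Let $d_\tau$ equal $d_\tau^+$ or $d_\tau^-$ according to the sign $s_{\ell(\tau)}$, and run the given policy on this random trajectory. Since $I_t=\{\tau:\ell(\tau)<t\}$, both $q_t$ and $y_t$ are functions of $s_1,\dots,s_{t-1}$. In (7), take
$$q_t^\sigma=\mathbb E[A_t^\sigma q_t]\in[L_t,U_t],\qquad x_{t+1}^\sigma=\mathbb E[B_t^\sigma x_{t+1}].$$

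By (a), $e_{t-1}=e_{t-1}^\sigma$ wherever $A_t^\sigma>0$. Every demand counted in $r_t$ has $t\le\ell(\tau)\le t+k$, so by (b), $r_t=r_t^\sigma$ wherever $B_t^\sigma>0$. Hence (3) gives
$$q_t^\sigma-e_{t-1}^\sigma=\mathbb E[A_t^\sigma(y_t-y_{t-1})],\qquad \gamma_t^\sigma(x_{t+1}^\sigma+r_t^\sigma)=\gamma_t^\sigma\,\mathbb E[B_t^\sigma y_t].$$
When $\theta_t^\sigma=0$, both sides of the second identity are zero by (6). Collecting the terms in each $y_t$ and using (c), we obtain
$$\Psi=\sum_{t=1}^T\mathbb E\Big[y_t\sum_\sigma\sigma\big(\lambda_t^\sigma A_t^\sigma-\lambda_{t+1}^\sigma A_{t+1}^\sigma-\gamma_t^\sigma B_t^\sigma\big)\Big]=0.$$

Jensen's inequality and nonnegativity give
$$F_t(q_t^\sigma)\le\mathbb E[A_t^\sigma F_t(q_t)]\le R_k\,\mathbb EF_t(q_t).$$
By (b), $B_t^+$ and $B_t^-$ are never both positive. Therefore
$$\sum_\sigma\theta_t^\sigma G_t(x_{t+1}^\sigma)\le\mathbb E\Big[\sum_\sigma\theta_t^\sigma B_t^\sigma\,G_t(x_{t+1})\Big]\le R_k\,\mathbb EG_t(x_{t+1}).$$
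Substituting these bounds in (7) yields $V\le R_kK$. □

**Proof of Theorem 1.** Take any commitments $w$ and any feasible policy, with worst-case cost $\beta(w)+K$. Propositions 1 and 2 give
$$\mathrm{AARC}\le\beta(w)+(R_k+2)K\le(R_k+2)\big(\beta(w)+K\big).$$
Now take the infimum. Without cumulative bounds, the same argument gives the factor $R_k$. □

## 4. Analysis of the Worst-Case Instances

### 4.1. Preliminaries

In this section, unless stated otherwise, the delay is constant, $x_1=0$, $0\le q_t\le6$, and $d_t=3+\xi_t$ with $|\xi_t|\le1$. Only inventory costs are charged. With $\xi_t=0$ for $t\le0$, write
$$x_{t+1}=\eta_t-(\xi_{t-k}+\dots+\xi_t), \tag{8}$$
where $\eta_t$ differs from $y_t$ by a constant. For $0\le a\le1$, the feasible LDR
$$q_t=3+(1+a)\,\xi_{t-k-1}-a\,\xi_{t-k-2} \tag{9}$$
produces $\eta_t=a\,\xi_{t-k-1}$. The choice $a=0$ replaces reported demand one for one, and $a>0$ extrapolates it. The cost of an LDR is convex in $\xi$, so its maximum is attained at a sign vector.

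We also need a lower bound for the AARC. Under any LDR, $x_{t+1}=b_0+\sum_\tau b_\tau\xi_\tau$ for some coefficients $b_\tau$. Let $M_t=\sum_{\tau\ge1}|b_\tau|$. By (8), $M_t\ge\min\{t,k+1\}$, with equality only if $\eta_t$ is constant. If an affine function $\phi_t(\xi)$ dominates $G_t(x_{t+1})$, then averaging over two opposite vertices gives
$$\phi_t(0)\ge\tfrac12\big[G_t(b_0+M_t)+G_t(b_0-M_t)\big]. \tag{10}$$
The AARC objective is at least $\sum_t\phi_t(0)$.

**Numerical Example.** Exactness already fails for $k=1$ and stationary costs $G_t(x)=|x|$. Inequality (10) gives $\mathrm{AARC}\ge2T-1$, and (9) with $a=0$ attains this value.

Now take $a=1/2$. For a sign vector, let $\chi_t$ be the indicator of $\xi_t\ne\xi_{t-1}$. The first two periods cost $1$ and $2-2\chi_2$. A later period costs $1/2$ if $\chi_t=1$, and $3/2+\chi_{t-1}$ otherwise. In both cases it costs at most $3/2+\chi_{t-1}-\chi_t$. The total is thus at most $3T/2$. For $T=12$, the AARC value is 23, while $\mathrm{OPT}\le18$.

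### 4.2. A Loss Proportional to the Delay

**Proof of Theorem 2.** Let $T=2k+1$ and
$$G_t(x)=\omega_t\,[\,|x|-k\,]^+,\qquad \omega_t=\begin{cases}0,&t\le k,\\2,&t=k+1,\\1,&t\ge k+2.\end{cases}$$

(i) Use (9) with $a=1$, and fix a sign vector. Let $t\ge k+1$. If $\xi_{t-k},\dots,\xi_t$ are not all equal, their sum has absolute value at most $k-1$, and period $t$ costs nothing. If they all equal $\sigma$, the period costs $\omega_t(1-\sigma\xi_{t-k-1})$.

Thus period $t$ costs 2 if a maximal run of at least $k+1$ equal signs begins at $t-k$, and costs zero otherwise. A sequence of $2k+1$ signs contains at most one such run, so $\mathrm{OPT}\le2$.

Conversely, $\eta_{k+1}$ is constant under every policy. The costs of period $k+1$ on $d^+$ and $d^-$ therefore sum to at least 4, and $\mathrm{OPT}\ge2$.

(ii) By (10), the AARC objective is at least
$$\sum_{t=k+1}^{2k+1}\omega_t(M_t-k)\ge k+2.$$
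Rule (9) with $a=0$ and the constant cost bounds $\omega_t$ attains this value.

(iii) An optimal AARC rule must have $M_t=k+1$ for all $t\ge k+1$. Its $\eta_t$ is then constant for these $t$, as it is for $t\le k$. Hence it does not overreact.

Any policy that does not overreact has $\eta_t(d^+)\le\eta_t(d^-)$. Its period-$t$ costs on $d^+$ and $d^-$ then sum to at least
$$\omega_t\big[1-\eta_t(d^+)\big]+\omega_t\big[1+\eta_t(d^-)\big]\ge2\omega_t.$$
Summing over $t$ proves the claim. □

For $k\ge1$, removing the delay from this instance reduces both OPT and AARC to zero. Timely information is then worth 2, whereas the AARC values it at $k+2$.

### 4.3. The Original Holding and Shortage Costs

The preceding instance has an interval of cost-free inventories. Two consecutive periods with the original costs can reproduce this interval.

**Proposition 3.** *For every $k$ there is an instance with the original RSFC costs, satisfying Assumption 1, with constant delay $k$ and no cumulative order bounds, in which $\mathrm{OPT}=2$ and $\mathrm{AARC}\ge\lfloor k/2\rfloor+2$.*

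**Proof.** Let $m=\lfloor k/2\rfloor$, and take the weights $\omega_i$ of §4.2 for delay $m$. Set $x_1=m$. For $i=1,\dots,2m+1$, use the following pair of periods.

- Period $2i-1$ has demand $2m+3+\xi_i$, an order in $[0,6]$, and holding rate $\omega_i$.
- Period $2i$ has zero demand, an order fixed at $2m$, and shortage rate $\omega_i$.

All other cost coefficients are zero. The inventories after these two periods are $X_i-m$ and $X_i+m$, where
$$X_0=0,\qquad X_i=X_{i-1}+q_{2i-1}-3-\xi_i.$$
Together the two periods cost $\omega_i[\,|X_i|-m\,]^+$. The order $q_{2i-1}$ observes $\xi_j$ exactly when $j\le i-m-1$.

This is the instance of Theorem 2 for delay $m$, so $\mathrm{OPT}=2$. The two affine cost bounds of each pair add up to an affine bound on its cost, so $\mathrm{AARC}\ge m+2$. □

## 5. Extensions and Future Research

First, the results apply to a delivery lead time of $k$ periods. If each order is indexed by its arrival period, it depends on exactly the demands allowed by a constant delay $k$. Orders initially in transit are modeled by $L_t=U_t$.

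Second, the proofs also measure the performance of base stock policies. Under Assumptions 1 and 2 and without cumulative bounds, Lemma 1 and Proposition 2 show that, for any fixed commitments, policy (5) is within a factor $R_k$ of the best policy. Policies of this form never overreact, so Theorem 2 applies to all of them. The worst ratio of the best such policy to OPT is therefore also asymptotic to $k/2$.

Third, the leading term does not require time-varying data. Take $\omega_t=1$ for all $t$ in §4.2 and let the horizon grow. The same arguments give $\mathrm{AARC}=T-k$ and $\mathrm{OPT}\le2T/(k+1)$, so the limiting ratio is at least $(k+1)/2$.

Several questions remain open. We have not found $\rho_k$ exactly for fixed $k$. For the original RSFC costs, we place the leading coefficient only between $1/4$ and $1/2$. Our examples are solved by LDRs that the AARC rejects, so they do not show how much the best LDR can lose when its cost is evaluated exactly. Finally, Assumption 2 excludes the other information gap tested by Ben-Tal et al. (2005), in which old demands are discarded.

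## 6. Summary

Under box uncertainty and nonnegative convex piecewise linear costs, reporting delays of at most $k$ periods inflate the AARC value by a factor of at most $k/2+O(\sqrt k)$ relative to the optimum, whatever the horizon. The coefficient $1/2$ cannot be reduced. In the extremal instances, optimal policies overreact to the demand they have seen, and optimal AARC rules do not. A value of information computed from the AARC can therefore consist mostly of approximation error.

## Appendix

**Proof of Lemma 3.** We give two constructions. The first has $R=k+2$ in place of $R_k$. The second, for $k\ge1$, has $R=k/2+4\sqrt k+6$. The one with the smaller $R$ proves the lemma.

Both proceed in stages. Stage $t$ defines $A_{t+1}^\pm$, $B_t^\pm$, and $s_t$, and every lottery uses fresh independent randomness. Initially, $A_1^+$ and $A_1^-$ are $R$ times the indicators of two disjoint events of probability $1/R$, and $s_0=+$. We use three conventions.

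- To *round* a random variable $X\in[0,R]$ is to replace it by $R$ with probability $X/R$, and by zero otherwise. This preserves its conditional mean given everything constructed earlier. The result is positive with probability $\mathbb EX/R$.
- At stage $t$, $X\simeq X'$ means that $X$ and $X'$ have the same conditional mean given $s_1,\dots,s_{t-1}$.
- An outcome is *locked* at stage $t$ if $B_u^++B_u^->0$ for some $u$ with $t-k\le u<t$.

Let $\kappa_t^\sigma=\mu_t/(\lambda_t^\sigma+\mu_t)$, with $0/0=0$. At stage $t$ we replace a fraction $\kappa_t^\sigma$ of the weight $A_t^\sigma$, much as in weighted reservoir sampling (Chao 1982). We always set $B_t^\sigma=0$ when $\theta_t^\sigma=0$, and the formulas for $B_t^\sigma$ below concern the other case. By (6), property (c) follows from the two relations
$$B_t^\sigma\simeq A_{t+1}^\sigma\quad\text{if }\theta_t^\sigma>0, \tag{11}$$
$$\sum_\sigma\sigma\big[(\lambda_t^\sigma+\mu_t)A_{t+1}^\sigma-\lambda_t^\sigma A_t^\sigma\big]\simeq0. \tag{12}$$

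*First construction.* At stage $t$, round $(1-\kappa_t^\sigma)A_t^\sigma$, and let $C^\sigma$ be the event that the result is positive. These two events are disjoint and have probabilities $(1-\kappa_t^\sigma)/R$.

As verified below, each stage locks a set of probability $1/R$. Hence the set $H$ of outcomes that are neither locked nor in $C^+\cup C^-$ satisfies
$$\Pr(H)\ge1-\frac{k+2-\kappa_t^+-\kappa_t^-}{R}=\frac{\kappa_t^++\kappa_t^-}{R}.$$
By a lottery with the same odds throughout $H$, draw disjoint events $N^\sigma\subseteq H$ of probabilities $\kappa_t^\sigma/R$. Put
$$A_{t+1}^\sigma=R\,\mathbf 1_{C^\sigma\cup N^\sigma}.$$
Obtain $B_t^\sigma$ by rounding $\theta_t^\sigma A_{t+1}^\sigma$ and dividing by $\theta_t^\sigma$. The set locked by this stage then has probability $(\theta_t^++\theta_t^-)/R=1/R$. Finally, set $s_t=\sigma$ where $A_{t+1}^\sigma>0$, and $s_t=s_{t-1}$ elsewhere.

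Property (a), the mean and size conditions in (b), and (11) are immediate. An outcome with $B_t^\sigma>0$ has $s_t=\sigma$ and cannot be drawn from $H$ during the next $k$ stages. It therefore cannot enter the support of $A^{-\sigma}$ during those stages, and it keeps its sign. This proves (b).

For (12), observe that
$$(\lambda_t^\sigma+\mu_t)R\,\mathbf 1_{C^\sigma}\simeq\lambda_t^\sigma A_t^\sigma,\qquad (\lambda_t^\sigma+\mu_t)R\,\mathbf 1_{N^\sigma}\simeq\mu_t\frac{\mathbf 1_H}{\Pr(H)}.$$
The last expression does not depend on $\sigma$, so it cancels. If $\Pr(H)=0$, then $\mu_t=0$ and this term is absent.

*Second construction.* The saving comes from letting one locked set serve many stages. Put $n=\lceil\sqrt k\rceil$, and divide the stages into consecutive blocks of length $n$, the last possibly shorter. Since $\theta_t^++\theta_t^-=1$, each block has a sign $b$ such that
$$\sum_{t\text{ in the block}}\theta_t^{-b}\le n/2. \tag{13}$$

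At the first stage $t_0$ of a block, round $A_{t_0}^\sigma$ to $\tilde A_{t_0}^\sigma=R\,\mathbf 1_{C^\sigma}$. The events $C^\pm$ are disjoint and have probability $1/R$ each. At the other stages of the block, put $\tilde A_t^\sigma=A_t^\sigma$.

Let $H$ consist of the outcomes that are neither locked at $t_0$ nor in $C^+\cup C^-$. By a lottery with the same odds throughout $H$, draw disjoint events $N_0,\dots,N_n\subseteq H$, each of probability $1/R$. We check below that $H$ is large enough.

At the $j$th stage $t$ of the block, define
$$
\begin{aligned}
A_{t+1}^{b}&=(1-\kappa_t^{b})\tilde A_t^{b}+\kappa_t^{b}R\,\mathbf 1_{N_0},\\
A_{t+1}^{-b}&=\text{the rounding of }\ (1-\kappa_t^{-b})\tilde A_t^{-b}+\kappa_t^{-b}R\,\mathbf 1_{N_j}.
\end{aligned}
$$
Put $B_t^b=A_{t+1}^b$. Obtain $B_t^{-b}$ by rounding $\theta_t^{-b}A_{t+1}^{-b}$ and dividing by $\theta_t^{-b}$. Set
$$s_t=\begin{cases}b&\text{on }C^b\cup N_0\cup N_{j+1}\cup\dots\cup N_n,\\ -b&\text{where }A_{t+1}^{-b}>0,\\ s_{t-1}&\text{elsewhere.}\end{cases}$$
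The weight $A_{t+1}^b$ is supported on $C^b\cup N_0$, and $A_{t+1}^{-b}$ on $C^{-b}\cup N_1\cup\dots\cup N_j$. Thus $s_t$ is well defined. Property (a), the mean and size conditions in (b), and (11) follow.

An outcome with $B_t^\sigma>0$ keeps the sign $\sigma$ for the rest of its block. In any later block that starts by stage $t+k$, it is locked and lies outside $C^{-\sigma}$, so it again keeps its sign. This proves (b).

The left side of (12) has the same conditional mean as
$$b\,\mu_tR\,(\mathbf 1_{N_0}-\mathbf 1_{N_j}).$$
The events $N_0$ and $N_j$ were drawn with equal odds given the history before the block. Both have since received the sign $b$ at every stage before $t$. Hence $\mathbf 1_{N_0}\simeq\mathbf 1_{N_j}$, which proves (12).

It remains to check the size of $H$. Within one block, all the variables $B_t^b$ are supported on $C^b\cup N_0$, which has probability $2/R$. By (13), the supports of the $B_t^{-b}$ have total probability at most $n/(2R)$. The $k$ stages before $t_0$ meet at most $\lceil k/n\rceil$ blocks. Therefore $\Pr(H)\ge(n+1)/R$, provided that
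$$R\ge2+(n+1)+\lceil k/n\rceil\,(2+n/2).$$
For $k\ge1$, the right side is at most
$$\frac k2+\frac{2k}{n}+\frac{3n}{2}+5\ \le\ \frac k2+\frac72\sqrt k+\frac{13}{2}\ \le\ \frac k2+4\sqrt k+6=R.\qquad\square$$
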